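# Counting the Rounds of Communication That Federated Feature Learning Needs

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated Averaging (FedAvg) can generalize where local training fails. Feature learning theory explains why: averaging preserves a signal that clients share, and divides the noise that each has memorized by the number $K$ of clients. We ask how many averagings this takes, and whether they can come too late. We answer both questions for two-layer convolutional networks whose activation is a power $z^q$, $q>2$, near the origin, which includes the smoothed ReLU. For every schedule of local epochs, a race between two scalar recursions decides, barring a near tie, whether the test error tends to $0$ or to $1/2$. Three results follow. First, one overlong first round removes the entire benefit of collaboration, even with IID clients and however often they communicate afterwards. Second, we determine the best threshold attainable in $R$ rounds, including its leading constant. Matching centralized training takes $\Theta(K)$ rounds. Third, if the server sums the client updates instead of averaging them, $O(\log\log K)$ rounds suffice.

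## 1 Introduction

In federated learning (FL), clients train a common model without exchanging data. The standard algorithm, FedAvg (McMahan et al., 2017), alternates $E$ local gradient steps with an averaging of the weights, for $R$ rounds. Huang et al. (2024) explained its advantage over local training for two-layer ReLU convolutional neural networks (CNNs). A signal is shared by $\chi$ of the $K$ clients, while each noise vector belongs to one. Averaging therefore favors signal learning over noise memorization by a factor $\chi$, and their plots show the memorized noise dropping at every communication.

This explanation leaves open how many such drops are needed. In the first stage of that analysis, both averaged coefficients grow in proportion to $RE$, so their ratio is the same after one round as after many. The reason is that the derivative of ReLU does not depend on the size of a positive input. Once the corner of ReLU is smoothed, a coefficient grows faster the larger it is. Memorization then reinforces itself between communications, and a later division by $K$ need not undo it.

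We quantify this effect exactly. Let each client hold $\overline n$ samples, let SNR be the signal-to-noise ratio, and put $\lambda=\overline n\,\mathrm{SNR}^q/2$. We show that local training has threshold $\lambda=1$, and that gradient descent on the pooled data has threshold $\lambda\chi=1$. Our main contributions concern the range in between.

- **Communication can come too late.** There is an explicit critical number $E_*$ of local steps. If the first round is longer, FedAvg has exactly the threshold of local training, whatever schedule follows. We also find the threshold for constant $E<E_*$.
- **A round is worth about one client.** The best $R$-round schedule has threshold $\lambda V_R=1$, where $V_R$ obeys an explicit recursion and has order $\min\{\chi,1+R\chi/K\}$. For IID clients this order is $\min\{R,K\}$.
- **The cost is due to averaging.** If the server sums the updates, the pooled threshold is reached in $O(\log\log\chi)$ rounds.

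## 2 Related Work

**Federated Learning.** Synchronizing often in early training is the idea of post-local SGD (Lin et al., 2020). Yan et al. (2022) observed experimentally that early deficits in FL can be irreversible. Adding updates instead of averaging them was studied by Ma et al. (2015), and large server steps are known to help optimization (Jhunjhunwala et al., 2023; Khaled et al., 2025). We study the effect of these choices on test error.

**Feature Learning Theory.** The competition between self-reinforcing coefficients is central to Allen-Zhu & Li (2023), who use a smoothed ReLU. Cao et al. (2022) introduced the signal-noise decomposition and the two-stage analysis that we follow. For centralized training of $\mathrm{ReLU}^q$ networks, they located the transition at $n\,\mathrm{SNR}^q\approx1$ up to logarithmic factors. Under a stronger dimension condition, a special case of our results gives the constant $2$. Kou et al. (2023) treat ReLU.

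**Theoretical Analysis of FL.** The closest works after Huang et al. (2024) use the same two-patch data with ReLU. Jhunjhunwala et al. (2025) bound the test error under label skew. With balanced labels, their exponent varies by at most a factor four over all $E$. Li et al. (2026) give a sufficient budget of local steps for decentralized training, without showing that it is necessary. In other models, local steps can help generalization (Collins et al., 2022; Bao et al., 2024), and some generalization bounds grow with $R$ (Sefidgaran et al., 2024). The lower bounds of Glasgow et al. (2022) concern optimization error. To our knowledge, no earlier work on the signal-noise model shows that generalization requires a number of rounds growing with $K$, or determines that number.

## 3 Preliminary

### 3.1 Notations

The exponent $q>2$ is fixed, and $\nu=q-2$. Limits are taken as the dimension $d\to\infty$, and the other model parameters may depend on $d$. Implicit constants may depend on $q$, on a fixed tolerance $\epsilon\in(0,1)$, and on the bound for $\lambda$ in Assumption 4.3.

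### 3.2 Data Model

We use the model of Huang et al. (2024). The signals $\boldsymbol\mu^{(1)},\dots,\boldsymbol\mu^{(C)}\in\mathbb R^d$ are orthogonal and have the same positive norm. Client $k$ is assigned one of them, $\boldsymbol\mu_k$, and we condition on the assignment. A sample from its distribution $\mathcal D_k$ has a uniform label $y\in\{\pm1\}$ and input
$$\mathbf x=[y\boldsymbol\mu_k,\boldsymbol\xi],\qquad \boldsymbol\xi\sim\mathcal N(\mathbf 0,\sigma_p^2\boldsymbol\Pi).$$
Here $\boldsymbol\xi$ is independent of $y$, and $\boldsymbol\Pi$ projects onto the orthogonal complement of the signals. There are $n=K\overline n$ independent samples, and client $k$ holds the $\overline n$ samples indexed by $I_k$.

Throughout, we fix one client, with signal $\boldsymbol\mu$ and distribution $\mathcal D$. Its *group* consists of the $\chi$ clients with that signal. The IID case is $\chi=K$. We write $\mathrm{SNR}=\|\boldsymbol\mu\|/(\sigma_p\sqrt d)$.

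### 3.3 Neural network model

The network is
$$f(\mathbf W,\mathbf x)=F_{\mathbf W}(\mathbf x^{(1)})+F_{\mathbf W}(\mathbf x^{(2)}),\qquad F_{\mathbf W}(\mathbf v)=\frac1m\sum_{j=\pm1}\sum_{r=1}^m j\,\sigma(\langle\mathbf w_{j,r},\mathbf v\rangle).$$
We take $\sigma(z)=\max\{0,z\}^q$ for $z\le1$. For $z>1$ we allow either $z^q$ or the tangent line $1+q(z-1)$, which gives a smoothed ReLU. In both cases, for $z\ge0$,
$$q\min\{z,1\}^{q-1}\le\sigma'(z)\le qz^{q-1},\qquad \sigma'(z)\le q(1+\sigma(z)),\qquad \sigma(z)\ge z-1.\tag{1}$$
All clients start from the same independent draws $\mathbf w^{(0)}_{j,r}\sim\mathcal N(\mathbf 0,\sigma_0^2\mathbf I)$.

### 3.4 Objective function and FedAvg

Let $\ell(z)=\log(1+e^{-z})$. The local losses are $L_k(\mathbf W)=\overline n^{-1}\sum_{i\in I_k}\ell(y_if(\mathbf W,\mathbf x_i))$, and $L_{\mathcal S}$ is their mean.

A *schedule* is a list of positive integers $E_1,\dots,E_R$. In round $t$, client $k$ starts from the server model $\overline{\mathbf W}^{(t-1)}$ and takes $E_t$ gradient steps of size $\eta$ on $L_k$, reaching $\mathbf W_k^{(t)}$. The server then sets
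$$\overline{\mathbf W}^{(t)}=\overline{\mathbf W}^{(t-1)}+\frac\beta K\sum_{k=1}^K\big(\mathbf W_k^{(t)}-\overline{\mathbf W}^{(t-1)}\big).\tag{2}$$
We consider $\beta=1$, which is FedAvg, and $\beta=K$, which sums the updates. The test error is $\mathbb P_{\mathcal D}(yf(\overline{\mathbf W}^{(t)},\mathbf x)<0)$.

## 4 Main Results

### 4.1 Coefficient dynamics and two clocks

Every local or server filter has the form
$$\mathbf w_{j,r}=\mathbf w_{j,r}^{(0)}+(\text{a combination of signals})+\sum_{i=1}^n\rho_{j,r,i}\|\boldsymbol\xi_i\|^{-2}\boldsymbol\xi_i .$$
We track the signal and noise coefficients
$$\gamma_{j,r,c}=\langle\mathbf w_{j,r},j\boldsymbol\mu^{(c)}\rangle,\qquad z_{j,r,i}=\langle\mathbf w_{j,r}^{(0)},\boldsymbol\xi_i\rangle+\rho_{j,r,i},$$
and omit $c$ when $\boldsymbol\mu^{(c)}=\boldsymbol\mu$. Write $\ell_i'=\ell'(y_if(\mathbf W,\mathbf x_i))$. Differentiating $L_k$ gives the following.

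**Lemma 4.1.** *A step of a client $k$ with $\boldsymbol\mu_k=\boldsymbol\mu^{(c)}$ makes only these changes:*
$$\gamma_{j,r,c}\leftarrow\gamma_{j,r,c}+\frac{\eta\|\boldsymbol\mu\|^2}{\overline nm}\sum_{i\in I_k}|\ell_i'|\,\sigma'(jy_i\gamma_{j,r,c}),\tag{3}$$
$$z_{j,r,i}\leftarrow z_{j,r,i}+jy_i\frac{\eta\|\boldsymbol\xi_i\|^2}{\overline nm}|\ell_i'|\,\sigma'(\langle\mathbf w_{j,r},\boldsymbol\xi_i\rangle)\qquad(i\in I_k).\tag{4}$$
*The server applies (2) to each coefficient.*

Define
$$\omega=\sigma_0\sigma_p\sqrt d,\qquad E_*=\frac{2\overline nm}{q\nu\,\eta\sigma_p^2d\,(\omega\sqrt{2\log m})^{\nu}},\qquad \lambda=\frac{\overline n\,\mathrm{SNR}^q}{2}.$$
We measure time in units of $E_*$ steps, so round $t$ has length $\theta_t=E_t/E_*$.

While the margins are small, (3) and (4) resemble the equation $\dot x\propto x^{\nu+1}$. Its solution blows up after a remaining time proportional to $x^{-\nu}$. At initialization this time is about $1$ for the noise and $1/\lambda$ for the signal. The next definition records how aggregation changes it.

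**Definition 4.2 (Clock).** For $\alpha>0$ and $u>\theta\ge0$, let
$$M_\alpha(u,\theta)=\big[(1-\alpha)u^{-1/\nu}+\alpha(u-\theta)^{-1/\nu}\big]^{-\nu}.$$
A *clock of type $\alpha$* starts from a reading $u_0>0$. During round $t$ it runs down at unit speed from $u_{t-1}$. If $\theta_t\ge u_{t-1}$, it *rings* on reaching zero. Otherwise it is reset to $u_t=M_\alpha(u_{t-1},\theta_t)$ at the end of the round. Its ringing time is $\tau_\alpha(u_0)$, which is $\infty$ if it never rings during the schedule.

The noise clock has type $\beta/K$, and the signal clock has type $\beta\chi/K$.

### 4.2 The first clock to ring decides generalization

**Assumption 4.3.**

1. $C=o(d)$, $m\le\overline n$, and $\log m/\log\log d\to\infty$.
2. $n^4/\sqrt d\le\omega\le n^{-2q/(q-2)}$.
3. $d^{-1}\le\eta\sigma_p^2d\le1$, and schedules have at most $e^n$ steps in total.
4. $\lambda=O(1)$.

Conditions 1 and 2 describe a moderately wide network with small initialization in high dimension. We have not optimized the exponents. Condition 3 does not tie $\eta$ to $E_t$, so clients may train almost to convergence in each round. Condition 4 selects the range in which collaboration matters.

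Each theorem below holds under this assumption with probability $1-o(1)$. The event does not depend on the schedule, so the schedule may be chosen after seeing the data.

**Theorem 4.4 (Convergence).** *For every schedule and $\beta\in\{1,K\}$, we have $L_{\mathcal S}(\overline{\mathbf W}^{(R)})\le\mathrm{poly}(d)/R$.*

We say that training *succeeds* if the final test error is at most $e^{-n}$. It *fails* if the test error is $\frac12+o(1)$ after every round. By Theorem 4.4, a long enough failing run still fits the training data.

**Theorem 4.5 (Generalization).** *For every schedule:*

1. *If $\beta\in\{1,K\}$ and $\tau_{\beta\chi/K}\big(\frac{1+\epsilon}\lambda\big)$ is finite and at most $\tau_{\beta/K}(1-\epsilon)$, then training succeeds.*
2. *If $\beta=1$ and $\tau_{1/K}(1+\epsilon)\le\tau_{\chi/K}\big(\frac{1-\epsilon}\lambda\big)$, with infinite values allowed, then training fails.*

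### 4.3 How much communication FedAvg needs

A schedule has *gain* $N$ if, for each fixed $\epsilon$, FedAvg succeeds when $\lambda N\ge1+\epsilon$ and fails when $\lambda N\le1-\epsilon$. Thus $N$ is the number of clients' worth of data that is effectively used.

Let $\psi(s)=\nu\big((1-s)^{-1/\nu}-1\big)/s$ on $[0,1)$, with $\psi(0)=1$, and let
$$H_\theta(u)=\int_\theta^u\frac{dw}{\psi(\theta/w)}.$$

**Theorem 4.6 (Local epochs).**

1. *If $\liminf E_1/E_*>1$, the gain is $1$, whatever $R$ and $E_2,\dots,E_R$ are.*
2. *Let all $E_t$ equal $E$, with $E/E_*\to\theta\in[0,1)$ and $RE\ge KE_*$. Suppose that $\theta=0$ or $K\to\infty$. Then the gain is the unique $N\in[1,\chi]$ with $H_\theta(N)=\chi H_\theta(1)$.*

Part 1 with $K=1$ shows that local training has gain $1$. Part 2 with $E=1$ shows that pooled gradient descent has gain $\chi$. One long first round therefore forfeits the whole factor $\chi$.

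We next optimize over schedules. Put $a=1/\nu$ and $V_1=1$. If $\chi=1$, let every $V_R$ equal $1$. Otherwise, let $V_{R+1}$ be the unique root $x>1$ of
$$\frac{K-\chi}{x^a}+\frac{\big(\chi^{1/(1+a)}-V_R^{-a/(1+a)}\big)^{1+a}}{(x-1)^a}=\frac{K-1}{V_R^a}.\tag{5}$$

**Theorem 4.7 (Rounds of FedAvg).** *If $\lambda V_R\le1-\epsilon$, every schedule of at most $R$ rounds fails. If $\lambda V_R\ge1+\epsilon$, some schedule of at most $R$ rounds succeeds. Moreover, $V_R\ge1$, and for some $c=c(q,\epsilon)>0$,*
$$\min\Big\{(1-\epsilon)\chi,\ \frac{cR\chi}K\Big\}\le V_R\le\min\Big\{\chi,\ 2+\psi(\tfrac12)\frac{R\chi}K\Big\}.\tag{6}$$
*In particular, if $(1+\epsilon)/\chi\le\lambda\le1/3$, the least number of rounds with which FedAvg succeeds is $\Theta\big(K/(\lambda\chi)\big)$.*

Clients outside the group do not lower the attainable gain, but they increase the number of rounds. Weighted FedAvg with averaging only inside groups, as in Huang et al. (2024, Appendix C.4), is the case $K=\chi$. In the range above it needs $\Theta(1/\lambda)$ rounds, a saving of order $K/\chi$. Summing can save far more, and requires no knowledge of the groups.

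**Theorem 4.8 (Summing the updates).** *Let $\beta=K$ and $\lambda\chi\ge1+\epsilon$. There is $c'=c'(q,\epsilon)$ such that, whenever $c'\log\log(16\chi)\le R\le E_*$, training succeeds with $R$ rounds of $\lceil E_*/R\rceil$ steps each.*

## 5 Proof Sketch

### 5.1 Iterative analysis of the coefficients

**Stage 1.** While the margins are small, $x^{-\nu}$ falls by almost the same amount at every step, where $x$ is a leading signal or noise coefficient. Since $M_\alpha$ is homogeneous, a relative error in this speed is equivalent to a relative error in the initial reading. Errors therefore do not accumulate over rounds. For $\alpha\le1$, the gap between two clocks of the same type never shrinks. This keeps the loser of the race within a constant factor of its initial size.

**Stage 2.** Suppose the noise wins. For each sample in the group, some noise coefficient reaches $2/\overline n$ locally, and averaging leaves about $2/n$ of it. That is far above the initial scale, so the sample is fitted again almost at once in later rounds. We bound the sum of all its future loss derivatives by the total growth available to this coefficient. The sum is too small to move the signal.

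### 5.2 Test error analysis for generalization

In both cases, the response to fresh noise is essentially that of the initial network. A signal that wins dominates this response, and a signal that loses is dominated by it. Theorems 4.6–4.8 then reduce to deterministic statements about clocks. Equation (5) is the solved Bellman equation for the best next round length.

## 6 A Worked Example

We evaluate the formulas for $q=3$; no training experiments are reported. Assumption 4.3 holds, for instance, with $K=\overline n=m$, $d=n^{20}$, $\omega=n^{-6}$, $\eta\sigma_p^2d=1$, $C\le K$ and bounded $\lambda$. As $\chi\to\infty$, a constant schedule retains the fraction $H_\theta(1)=1-\theta+\theta\log\theta$ of the pooled gain.

| $\theta=E/E_*$ | 0.01 | 0.1 | 0.5 | 0.9 |
|---|---|---|---|---|
| $N/\chi$ | 0.944 | 0.670 | 0.153 | 0.005 |

For IID clients, (5) becomes $V_{R+1}=1+(\sqrt{KV_R}-1)^2/(K-1)$.

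## 7 Conclusion

For activations that vanish to order $q>2$ at the origin, averaging helps only if it comes before memorization. We found the deadline and the exact value of $R$ rounds, and showed that summing the updates removes most of the cost. The lower bounds concern small-step, full-batch FedAvg in high dimension, and are not information-theoretic. Exponents $1<q\le2$, stochastic gradients and partial participation remain open.

## A Complete Proof for Coefficient Dynamics

Throughout, $d$ is large. Put
$$z_0=\omega\sqrt{2\log m},\qquad \gamma_0=z_0\,\mathrm{SNR},\qquad h=\frac{q\eta\sigma_p^2d}{2\overline nm},\qquad h_\mu=\frac{q\eta\|\boldsymbol\mu\|^2}{4m}.$$
For $b,x>0$, let $U_b(x)=1/(\nu bE_*x^\nu)$. Then
$$U_h(z_0)=1,\qquad U_{h_\mu}(\gamma_0)=1/\lambda .$$
Assumption 4.3 implies that $\mathrm{SNR}$, $h$ and $h_\mu$ are $o(1)$. It also gives $\log d=n^{o(1)}$, $n\le d$, $\omega\le n^{-2}$ and $n^4\le E_*\le\mathrm{poly}(d)$.

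### A.1 Initialization

**Lemma A.1.** *Fix $\delta\in(0,\frac12)$. With probability $1-o(1)$:*

*(a) Uniformly over indices, $\|\boldsymbol\xi_i\|^2=(1+o(1))\sigma_p^2d$, $\|\mathbf w^{(0)}_{j,r}\|^2=(1+o(1))\sigma_0^2d$, and $|\langle\boldsymbol\xi_i,\boldsymbol\xi_{i'}\rangle|=O(\sigma_p^2\sqrt{d\log d})$ for $i\ne i'$. All initial coefficients are $O(\omega\sqrt{\log d})$ in absolute value. Each client has $(\frac12+o(1))\overline n$ samples of each label.*

*(b) Every sample has $\max_rz^{(0)}_{y_i,r,i}\ge(1-\delta)z_0$. At each client, all but $o(\overline n)$ samples are "typical", meaning that this maximum is at most $(1+\delta)z_0$.*

*(c) For $j=\pm1$, $(1-\delta)\gamma_0\le\max_r\gamma_{j,r}^{(0)}\le\max_r|\gamma^{(0)}_{j,r}|\le(1+\delta)\gamma_0$.*

*(d) For fresh noise, $\mathbb P_{\boldsymbol\xi}\big(|F_{\mathbf W^{(0)}}(\boldsymbol\xi)|\le2\omega^qm^{-2/3}\big)=o(1)$.*

*Proof.* Part (a) follows from Gaussian, chi-squared and Hoeffding tail bounds, with a union bound over $\mathrm{poly}(d)$ events.

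For fixed $t>0$, a standard Gaussian exceeds $(t+o(1))\sqrt{2\log m}$ with probability $m^{-t^2+o(1)}$. Given the data, the lower bound in (b) therefore fails for a sample with probability at most $(1-m^{\delta-1})^m\le e^{-m^\delta}=o(1/n)$. Given the filters, samples are independently atypical with probability at most $m^{-\delta}$. Hoeffding's inequality with deviation $\overline n^{3/4}$ completes (b). The same Gaussian estimate gives (c).

For (d), fix $\boldsymbol\xi$ with $\|\boldsymbol\xi\|=(1+o(1))\sigma_p\sqrt d$. With probability $1-o(1)$ all preactivations are below $1$, and then
$$F_{\mathbf W^{(0)}}(\boldsymbol\xi)=\frac{(\sigma_0\|\boldsymbol\xi\|)^q}{m}\sum_{r=1}^m\big[(G_r)_+^q-(G_r')_+^q\big]$$
with independent standard Gaussians $G_r,G_r'$. The event in (d) forces this sum to be $O(m^{1/3})$. By the central limit theorem, its joint probability over $(\mathbf W^{(0)},\boldsymbol\xi)$ is $o(1)$. Markov's inequality gives (d). ∎

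We work on this event from now on, with $\delta$ so small that
$$(1+\delta)^{-\nu-1}\ge1-\epsilon/2,\qquad(1-\delta)^{-\nu-1}\le1+\epsilon/2.\tag{7}$$

### A.2 Bounds valid for every schedule

**Lemma A.2.** *Let $\zeta=\omega n^{-0.9}$. Every local and server model satisfies*
$$-1\le z_{j,r,i}\le3mn,\qquad|\langle\mathbf w_{j,r},\boldsymbol\xi_i\rangle-z_{j,r,i}|\le\zeta,\qquad\sigma_p\|\boldsymbol\Pi(\mathbf w_{j,r}-\mathbf w_{j,r}^{(0)})\|\le\zeta.\tag{8}$$
*For a sample $i$ with signal $\boldsymbol\mu^{(c)}$,*
$$y_if(\mathbf W,\mathbf x_i)=\frac1m\sum_r\big[\sigma(\gamma_{y_i,r,c})+\sigma(\langle\mathbf w_{y_i,r},\boldsymbol\xi_i\rangle)\big]-o(1).\tag{9}$$
*In particular, $|\ell_i'|\le\frac12+o(1)$ at all times.*

*Proof.* By Lemma 4.1, $\gamma_{j,r,c}$ and $z_{y_i,r,i}$ never fall below their initial values, and $z_{-y_i,r,i}$ never exceeds its initial value. We show by induction that after $T$ steps,
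$$-1\le z_{j,r,i}\le2mn+3+Te^{-n}.$$
As $T\le e^n$, this gives the first bound in (8).

Under this hypothesis $|\rho_{j,r,i}|=O(n^2)$. By Lemma A.1(a), the other two quantities in (8) are $O(n^3\sqrt{\log d/d})\le\zeta$. The filters with $j=-y_i$ then contribute $o(1)$ to the margin, which gives (9).

Consider the next step. If $j=-y_i$, the coefficient moves only when it exceeds $-\zeta$, and then by $o(1)$. If $j=y_i$, put $Y=\sigma(\langle\mathbf w_{j,r},\boldsymbol\xi_i\rangle)/m$. By (9), $|\ell_i'|\le2e^{-Y}$. By (1) and (4), the increment is at most
$$\frac{4q}{\overline n}(1+Y)e^{-Y}\le e^{-Y/2}\le1.$$
If $z_{j,r,i}>2mn+2$, then $Y\ge2n$, and the increment is at most $e^{-n}$. Finally, since $\beta\le K$, a new server value of $z_{j,r,i}$ is a convex combination of the old one and one local value. ∎

### A.3 Comparison with clocks

With $s=\theta/u$, we can write
$$M_\alpha(u,\theta)=u\big(1+\alpha s\psi(s)/\nu\big)^{-\nu}.\tag{10}$$
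The function $\psi$ is increasing, by convexity of $(1-s)^{-1/\nu}$. So $M_\alpha$ is homogeneous of degree one, increasing in $u$ and decreasing in $\theta$. Hence $\tau_\alpha(u)$ is nondecreasing in $u$. We will also use the mean value bounds
$$\nu t(1+t)^{-\nu-1}\le1-(1+t)^{-\nu}\le\nu t\qquad(t\ge0).\tag{11}$$

**Lemma A.3 (Gaps do not shrink).** *Let $\alpha\le1$ and $\Delta\ge0$. If $u\ge u'+\Delta$ and $u-\theta\ge u'-\theta'+\Delta$, with $u'>\theta'$, then $M_\alpha(u,\theta)\ge M_\alpha(u',\theta')+\Delta$.*

*Proof.* $M_\alpha(u,\theta)$ is a weighted power mean of negative order of $u$ and $u-\theta$. Such a mean is monotone, and it is superadditive by the reverse Minkowski inequality. The mean of $(\Delta,\Delta)$ is $\Delta$. ∎

Below, $x$ denotes either $z_{y_i,r,i}$, which has type $\alpha=\beta/K$, or $\gamma_{j,r}$, which has type $\alpha=\beta\chi/K$. Its *owners* are the clients that update it. Their steps never decrease it, and the server adds $\alpha$ times their mean increment.

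**Lemma A.4 (Comparison).** *Let $b,x_0,u>0$.*

*(a) Let $\alpha\le1$, $x^{(0)}\le x_0$ and $\hat x=\max\{x,x_0\}$. Suppose every step increases $x$ by at most $b\hat x^{\nu+1}$, and $U_b(x_0)\ge u+\Delta$ with $\Delta>0$. Then $U_b(\hat x)\ge\Delta$ in all models at times before $\tau_\alpha(u)$.*

*(b) Let $x^{(0)}\ge x_0$, $u\ge(1+b)^{\nu+1}U_b(x_0)$ and $\tau_\alpha(u)<\infty$. Then some owner has a step, starting before $\tau_\alpha(u)$, that either starts from $x>1$ or increases $x$ by less than $bx^{\nu+1}$.*

*Proof.* (a) By (11), a step lowers $\hat x^{-\nu}$ by at most $\nu b$, so it lowers $U_b(\hat x)$ by at most $1/E_*$. At aggregation,
$$\hat x_{\rm new}\le(1-\alpha)\hat x_{\rm old}+\alpha\max_k\hat x_k.$$
By induction, $U_b(\hat x)$ is at least the reading of the clock started from $U_b(x_0)$. By Lemma A.3, that clock reads at least $\Delta$ more than the one started from $u$.

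(b) Suppose not, and let $U=(1+b)^{\nu+1}U_b$. By (11), every owner's step starting before $\tau_\alpha(u)$ lowers $U(x)$ by at least $1/E_*$. A completed round of length $\theta$ therefore takes a server value $U(x)=u'$ to at most $M_\alpha(u',\theta)$. By monotonicity, $U(x)$ stays at or below the reading of the clock started from $u$. The last step starting before $\tau_\alpha(u)$ then makes $U(x)\le0$, which is impossible. ∎

**Lemma A.5 (Persistence).** *Let $\kappa=2/\overline n$. Once an owner's value of $x$ exceeds $\kappa$, all its later values and all later server values are at least $1.5/n$.*

*Proof.* All increments are nonnegative and $\beta\ge1$. So the next server value is at least $\kappa/K-|x^{(0)}|=(2-o(1))/n$, and no later value is smaller. ∎

## B Complete Proof for Convergence and Generalization

### B.1 Proof of Theorem 4.4

For a sample $i$, let $P_t=\frac1m\sum_r[\sigma(\gamma_{y_i,r,c})+\sigma(z_{y_i,r,i})]$, evaluated at $\overline{\mathbf W}^{(t)}$. It is nondecreasing in $t$. By (1), $\log(1+\sigma)$ is $q$-Lipschitz. Lemma A.2 thus shows that the margin is $P_t+O(\zeta)(1+P_t)+o(1)$.

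If $P_R>2n$, the final loss of the sample is at most $e^{-n}\le1/R$. Otherwise the margin is $P_t+o(1)$ for all $t\le R$, so $|\ell_i'|\ge e^{-P_R}/3$ at the first step of every round. For the filter with the largest initial value, each round then raises the server's $z_{y_i,r,i}$ by $\Omega(hz_0^{q-1}e^{-P_R}/K)$. The total rise is $O(mn)$. The loss is therefore at most
$$2e^{-P_R}=O\Big(\frac{Kmn}{hz_0^{q-1}R}\Big)\le\frac{\mathrm{poly}(d)}R.\qquad∎$$

### B.2 Proof of Theorem 4.5, part 1

Let $\tau=\tau_{\beta\chi/K}((1+\epsilon)/\lambda)$.

**Typical noise stays small.** For a typical sample, take $x=z_{y_i,r,i}$, $x_0=(1+\delta)z_0$ and $b=(1+\delta)h$. By (1), (4) and Lemma A.2, each increment is at most $(1+o(1))h(\hat x+\zeta)^{q-1}\le b\hat x^{\nu+1}$. By (7), Lemma A.4(a) applies with $u=1-\epsilon$ and $\Delta=\epsilon/2$. Thus $z_{y_i,r,i}\le O(z_0)$ before time $\tau$.

**The signal grows.** Fix $j$. Suppose that $\max_r\gamma_{j,r}\le\kappa$ at every client of the group, at the start of every step that begins before $\tau$. By (9), typical samples with label $j$ then have margin $o(1)$, so $|\ell_i'|=\frac12+o(1)$. Each client has $(\frac12+o(1))\overline n$ of them.

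For the filter with the largest initial value, (3) therefore gives increments of at least $(1-\delta)h_\mu\gamma_{j,r}^{\nu+1}$. By (7), this contradicts Lemma A.4(b) with $x_0=(1-\delta)\gamma_0$, $b=(1-\delta)h_\mu$ and $u=(1+\epsilon)/\lambda$. So some value exceeds $\kappa$. By Lemma A.5, the final server model has $\max_r\gamma_{j,r}\ge1/n$ for both $j$.

**Test error.** For a fresh sample,
$$yf\ge\frac{n^{-q}}m-(2\gamma_0)^q-\max_r\sigma(\langle\mathbf w_{-y,r},\boldsymbol\xi\rangle)\ge\frac{n^{-q-1}}2-\max_r\sigma(\langle\mathbf w_{-y,r},\boldsymbol\xi\rangle).$$
An error requires one of these inner products to exceed $\frac12n^{-1-1/q}$. Each is a centered Gaussian, with standard deviation at most $2\omega\le2n^{-2}$ by Lemma A.1(a) and (8). The test error is at most $m\exp(-n^{2-2/q}/32)\le e^{-n}$. ∎

### B.3 Proof of Theorem 4.5, part 2

Let $\tau=\tau_{1/K}(1+\epsilon)$, $b=(1+\delta)h_\mu$ and $\hat\gamma_{j,r}=\max\{\gamma_{j,r},(1+\delta)\gamma_0\}$. By Lemma A.1(c), $|\gamma_{j,r}|\le\hat\gamma_{j,r}$ at all times. We first show that $\hat\gamma_{j,r}=O(\gamma_0)$ throughout training.

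**Stage one.** Only samples of one label contribute to (3). The label counts and Lemma A.2 therefore bound each increment by $b\hat\gamma_{j,r}^{\nu+1}$. Lemma A.4(a) with $u=(1-\epsilon)/\lambda$ gives
$$U_b(\hat\gamma_{j,r})\ge\frac\epsilon{2\lambda}\quad\text{before time }\tau.\tag{12}$$
Hence $\hat\gamma_{j,r}=O(\gamma_0)$ before $\tau$. If $\tau=\infty$, this is all we need, so assume $\tau<\infty$.

Let $i$ be any sample of the group. Suppose $\max_rz_{y_i,r,i}\le\kappa$ at the start of every step that begins before $\tau$. Then its margin is $o(1)$ at these steps. Its initially largest coefficient $z$ has increments of at least $(1-o(1))h(z-\zeta)^{q-1}\ge(1-\delta)hz^{\nu+1}$. This contradicts Lemma A.4(b), applied with $x_0=(1-\delta)z_0$, rate $(1-\delta)h$ and $u=1+\epsilon$. So some $z_{y_i,r(i),i}$ exceeds $\kappa$ before $\tau$.

**Stage two.** Call a step *late* if it is the last one starting before $\tau$, or any later one. By Lemma A.5 and (8), the owner of sample $i$ has $\langle\mathbf w_{y_i,r(i)},\boldsymbol\xi_i\rangle\ge1/n$ at every late step. Such a step increases $z_{y_i,r(i),i}$ by at least $h|\ell_i'|n^{1-q}$.

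The local increments of this coefficient sum to $K$ times its total increase at the server. By (8), this is at most $4Kmn\le4n^2$. Summing over the samples of the group gives
$$\sum_{\text{late steps}}\ \sum_i|\ell_i'|\le\frac{4n^{q+2}}h.\tag{13}$$

Let $\Gamma$ be the largest $\hat\gamma_{j,r}$ over all filters and all current models of the group. Averaging does not increase $\Gamma$. By (3), a step increases it by at most $4h_\mu\Gamma^{\nu+1}\sum_i|\ell_i'|$. By (11), the step lowers $U_b(\Gamma)$ by at most $4\sum_i|\ell_i'|/E_*$. By (13), the total decrease over all late steps is at most
$$\frac{16n^{q+2}}{hE_*}=16\nu\,n^{q+2}z_0^\nu\le n^{2-q+o(1)}=o(1).$$
Since $\lambda=O(1)$, (12) shows that $U_b(\Gamma)\ge\epsilon/(4\lambda)$ at all times. Thus $\Gamma=O(\gamma_0)$.

**Test error.** For any server model $\mathbf W$, using $m\le\overline n$,
$$|F_{\mathbf W}(\pm\boldsymbol\mu)|=O(\gamma_0^q)=O\big(\omega^q(\log m)^{q/2}/\overline n\big)\le\omega^qm^{-2/3}.$$
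By Lemma A.1(a) and (8), with probability $1-o(1)$ a fresh $\boldsymbol\xi$ satisfies, for all $j,r$,
$$|\langle\mathbf w_{j,r}^{(0)},\boldsymbol\xi\rangle|\le\omega\log d,\qquad|\langle\mathbf w_{j,r}-\mathbf w_{j,r}^{(0)},\boldsymbol\xi\rangle|\le\zeta\log d.$$
In that case $|F_{\mathbf W}(\boldsymbol\xi)-F_{\mathbf W^{(0)}}(\boldsymbol\xi)|=O(\omega^{q-1}\zeta\log^qd)\le\omega^qm^{-2/3}$. Lemma A.1(d) now gives $|F_{\mathbf W}(\boldsymbol\xi)|>|F_{\mathbf W}(\pm\boldsymbol\mu)|$ with probability $1-o(1)$. On this event the prediction does not depend on $y$, so the test error is $\frac12+o(1)$. ∎

## C Complete Proof for the Communication Thresholds

We apply Theorem 4.5 with a sufficiently small constant $\epsilon'$ in place of $\epsilon$. With $s=\theta/u$, equations (10) and (11) give
$$\frac{\alpha\theta\psi(s)}{(1+\alpha s\psi(s)/\nu)^{\nu+1}}\le u-M_\alpha(u,\theta)\le\alpha\theta\psi(s).\tag{14}$$
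Using $\psi\ge1$ in (10) before applying (11) also gives
$$u-M_\alpha(u,\theta)\ge\frac{\alpha\theta}{(1+\alpha s/\nu)^{\nu+1}}.\tag{15}$$

### C.1 Proof of Theorem 4.6

**Part 1.** For small $\epsilon'$, the noise clocks started from $1\pm\epsilon'$ ring during the first round, at times $1\pm\epsilon'$. If $\lambda\ge1+\epsilon$, then $(1+\epsilon')/\lambda\le1-\epsilon'$, so the signal clock rings no later. If $\lambda\le1-\epsilon$, then $(1-\epsilon')/\lambda\ge1+\epsilon'$, so it rings no earlier.

**Part 2.** Write $\theta_d=E/E_*$ and extend the schedule indefinitely. We claim that if $\alpha\le1$ and $\alpha\theta_d\to0$, then $\alpha\tau_\alpha(1)\to H_\theta(1)$.

Fix a small $\varrho>0$. While the reading $u$ is at least $\theta+\varrho$, (14) shows that a round lowers it by $(1+o(1))\alpha\theta_d\psi(\theta/u)=o(1)$, uniformly. The round therefore lowers $H_\theta(u)$ by $(1+o(1))\alpha\theta_d$. So the reading passes $\theta+\varrho$ at time
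$$\big(H_\theta(1)-H_\theta(\theta+\varrho)+o(1)\big)/\alpha.$$
By (15), each later round without ringing lowers the reading by $\Omega(\alpha\theta_d)$. The remaining time is thus at most $O(\varrho)/\alpha+2\theta_d$. Letting $\varrho\to0$ proves the claim.

We have $H_\theta(u)=uH_{\theta/u}(1)$, and $s\mapsto H_s(1)$ is continuous and positive on $[0,1)$. By homogeneity and passing to subsequences, the claim gives
$$\tau_\alpha(u)=(1+o(1))H_\theta(u)/\alpha\quad\text{whenever }\liminf u>\theta\text{ and }\alpha\theta_d/u\to0.\tag{16}$$

The function $H_\theta$ is increasing and convex, and vanishes at $\theta$. So $H_\theta(u)/u$ is nondecreasing, and $N$ exists, is unique and lies in $[1,\chi]$. Also $N\ge H_\theta(N)=\chi H_\theta(1)$.

We may assume $\epsilon<1-\theta$. Then (16) applies to noise clocks started from $1\pm\epsilon'$ and to signal clocks started from $(1\pm\epsilon/3)N$, since in each case $\alpha\theta_d/u=O(\theta_d/K)\to0$. The noise clocks ring at times $(1+o(1))KH_\theta(1\pm\epsilon')$.

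If $\lambda N\ge1+\epsilon$, then $(1+\epsilon')/\lambda\le(1-\epsilon/3)N$. The signal clock rings by time $(1-\epsilon/3+o(1))KH_\theta(1)$. This is within the schedule and, for small $\epsilon'$, before the noise clock.

If $\lambda N\le1-\epsilon$, then $(1-\epsilon')/\lambda\ge(1+\epsilon/3)N$. The signal clock does not ring before $(1+\epsilon/3-o(1))KH_\theta(1)$, which is after the noise clock. ∎

### C.2 Proof of Theorem 4.7

First allow arbitrary real round lengths $\theta_t\ge0$. Say that the signal *wins from* $(v,u)$ if $\tau_{\chi/K}(v)$ is finite and at most $\tau_{1/K}(u)$.

**Step 1: the signal can win within $R$ rounds if and only if $v/u\le V_R$.** By homogeneity, take $u=1$ and $v=x$. If $x\le1$, one long round wins. If $x>1$, one round cannot win. When $\chi=1$, no number of rounds can win from $x>1$, because the clocks have the same type. So let $\chi>1$, and assume the statement for $R$, with $V=V_R\in[1,\chi)$.

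For $x>1$, winning within $R+1$ rounds is equivalent to the existence of $s\in[0,1)$ with $M_{\chi/K}(x,s)\le VM_{1/K}(1,s)$. Raising this inequality to the power $-a$ turns it into
$$\Phi(x,s):=(K-\chi)x^{-a}+\chi(x-s)^{-a}-V^{-a}(1-s)^{-a}\ \ge\ (K-1)V^{-a}.\tag{17}$$

Put $\bar x=(\chi V^a)^{1/(1+a)}\in(V,\chi)$. Differentiation shows that, over all $s<1$, the function $\Phi(x,\cdot)$ has a unique maximizer, given by $(x-s)/(1-s)=\bar x$. This maximizer is nonnegative exactly when $x\le\bar x$. Substituting it shows that the maximum $\Phi^*(x)$ is the left side of (5).

The function $\Phi^*$ decreases strictly from $\infty$ to $0$ on $(1,\infty)$, so (5) has a unique root $V_{R+1}$. Moreover,
$$\Phi^*(\bar x)=\Phi(\bar x,0)=K\bar x^{-a}-V^{-a}<(K-1)V^{-a},$$
so $V_{R+1}<\bar x<\chi$. For $1<x\le V_{R+1}$, the maximizer is admissible and satisfies (17). For $x>V_{R+1}$, no $s$ satisfies (17). This completes the induction.

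**Step 2: failure.** If $\lambda V_R\le1-\epsilon$, then $(1-\epsilon')/\lambda>(1+\epsilon')V_R$. By Step 1, every schedule of at most $R$ rounds satisfies the hypothesis of Theorem 4.5, part 2.

**Step 3: success with an integer schedule.** Let $\lambda V_R\ge1+\epsilon$. If $R>n^2$, use $n^2$ rounds of $\lceil E_*/n\rceil$ steps. By Theorem 4.6, their gain is $\chi\ge V_R$.

Otherwise $R/E_*=o(1)$. With $v=(1+\epsilon')/\lambda$, we then have $v+R/E_*\le(1-\epsilon')V_R$. Take a real schedule that wins from $(v+R/E_*,1-\epsilon')$ in round $t\le R$. Round its first $t-1$ lengths down to multiples of $1/E_*$, omitting empty rounds, and give the last round $\lceil E_*\rceil$ steps. Start the signal clock from $v$.

The noise readings can only increase, so the noise clock does not ring before the last round. By Lemma A.3 and induction, after round $t'<t$ the new signal clock has either rung or reads at least $(R-t')/E_*$ less than the old one. The signal therefore wins from $(v,1-\epsilon')$, and Theorem 4.5, part 1, applies.

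**Step 4: the bounds (6).** Step 1 gives $V_R\le\chi$. Suppose the signal wins from $(v,1)$, with $v>2$. Every round before the ringing one has length below $1$, and these rounds must bring the signal reading down to at most $1$. While that reading is at least $2$, (14) limits its decrease per round to $\psi(\frac12)\chi/K$. Hence $v\le2+\psi(\frac12)R\chi/K$.

For the lower bound, let $v=\min\{(1-\epsilon)\chi,cR\chi/K\}$. We may assume $v>1$, so that $cR>1$. Fix a small $\varrho=\varrho(q,\epsilon)$ and use rounds of length $\theta=\varrho^2$, starting from $(v,1)$. While both readings are at least $\varrho$, (14) and (15) show that each round lowers the signal reading by at least $(1-O(\varrho))\theta\chi/K$, and the noise reading by at most $(1+O(\varrho))\theta/K$.

The signal reading thus drops below $\varrho$ within $t\le1+(1+O(\varrho))Kv/(\theta\chi)$ rounds. Over these rounds the noise reading falls by at most $1-\epsilon+O(\varrho)\le1-\varrho$. One more round wins. Finally, $t+1\le(2+2/\theta)cR\le R$ for small $c$. So $V_R\ge v$.

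The last assertion of the theorem follows from (6), applied with $\epsilon/3$. The upper bound gives $\lambda V_R\le5/6$ when $R\lambda\chi/K$ is below a small constant. The lower bound gives $\lambda V_R\ge1+\epsilon/3$ when it is above a large constant. ∎

### C.3 Proof of Theorem 4.8

Each round has length $\theta\in[1/R,2/R]$. Since $M_1(u,\theta)=u-\theta$, the noise clock started from $1-\epsilon'$ rings at time $1-\epsilon'$. The signal clock has type $\chi$, and starts from $(1+\epsilon')/\lambda\le(1-3\epsilon')\chi$.

Let $x_t$ be its reading after round $t$, divided by $\chi\theta$. Until it rings, (15) and (10) give
$$x_t-x_{t+1}\ge\Big(1+\frac1{\nu x_t}\Big)^{-\nu-1},\qquad\nu x_{t+1}\le(\nu x_t)^{1+\nu}.$$
By the first inequality, the decrease per round is at least $1-\epsilon'$ while $x_t$ exceeds a suitable constant, and is bounded below by a positive constant while $\nu x_t\ge\frac12$. So $\nu x_t\le\frac12$ after at most $x_0/(1-\epsilon')+O(1)$ rounds.

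By the second inequality, $x_t\le1/\chi$ after $O(\log\log(16\chi))$ further rounds, and the clock rings in the next one. Its ringing time is therefore at most
$$\frac{1-3\epsilon'}{1-\epsilon'}+O\Big(\frac{\log\log(16\chi)}R\Big)\le1-\epsilon'$$
when $c'$ is large. The schedule has total length at least $1$, so Theorem 4.5, part 1, applies. ∎
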